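# The Energy Cost of Safe Iterates in Power-Constrained Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a decision-maker that minimizes a function using scaled gradients received in bounded additive noise, and that must keep every iterate in a sublevel set with probability one. Verma, Mitra, Ye, and Gupta impose this requirement to keep policy gradient iterates stabilizing in the Linear Quadratic Regulator (LQR) problem. They meet it with a floor on the power of every transmission. We determine the energy that the requirement costs. For $L$-smooth functions with Polyak–Łojasiewicz constant $\mu$ and curvature at least $-\rho$, where $0\le\rho\le L$, reducing the error by a fixed factor takes the energy of $\Theta(1+\rho/\mu)$ transmissions at the floor. The lower bound covers all adaptive power allocations and update rules in every dimension $d\ge2$. It assumes that $L/\mu$ and the normalized gradient bound exceed absolute constants, and that the noise has a positive density on a ball with little mass near the boundary. The matching scheme works for all independent, zero-mean, bounded noise over a polynomially long horizon, and its energy does not depend on $L$. We then apply this scheme to LQR.

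## I. Introduction

Policy gradient methods solve the LQR problem although its cost is not convex [2]. Each gradient is obtained by running the current controller on the plant, so every iterate has to be stabilizing. Verma et al. [1] study this problem when the gradient reaches the decision-maker over a noisy analog channel with an average power budget. They keep the iterates in a sublevel set $\{f\le v\}$ almost surely by giving every transmission a power of at least $2\sigma_\star^2$, where

$$\sigma_\star^2:=\frac{G^2\Delta^2}{\mu v}.$$

Here $G$ bounds the gradient, $\Delta$ bounds the noise, and $\mu$ is the Polyak–Łojasiewicz (PL) constant. Their guarantee needs order $L/\mu$ iterations to reduce the error by a constant factor. It therefore needs energy of order $(L/\mu)\sigma_\star^2$, however small the noise variance is.

We ask how much of this energy is necessary if the encoder of [1] is kept, but the powers and the updates may be chosen in any way. The answer depends on the *negative* curvature $\rho$ of the objective and is of order $(1+\rho/\mu)\sigma_\star^2$. The assumptions of [1] allow $\rho=L$, so under those assumptions the order of its energy cannot be reduced, even in the plane. For convex objectives the entire factor $L/\mu$ can be removed.

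Two lines of work are related. The first studies optimization and LQR under communication constraints [3]–[5]. Its converse results bound convergence rates and do not require safe iterates. The second studies the oracle complexity of PL functions. A factor $L/\mu$ is necessary in high dimension [6], [7], but Ou and Wang [7] remove it from the noise term in dimensions two and three, up to logarithms. We show that almost-sure safety brings this factor back. Safe optimization from noisy measurements has also been studied with high-probability guarantees [8], where repeated measurements can be averaged. Averaging does not reduce a worst-case error.

We use several existing ideas. The lower bound uses fooling functions, as in the theory of quadrature with bounded noise [9]. Our descent method evaluates gradients at running averages, following [10], [11]. The use of weak convexity in place of smoothness is familiar from [12]. Recovering function values from gradients along a dyadic family of segments appears in [7], with high-probability accuracy and no safety constraint.

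**Outline and Contributions:** Section II states the problem. Section III-A gives the lower bound, Theorem 1. Section III-B gives a multiscale power allocation that attains it, Theorem 2. Section IV bounds $\rho$ for LQR and applies the allocation in Theorem 3. The lower bound concerns a class of functions, and we do not claim it for LQR costs.

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[x,y]$ for a segment. We set $s_+=\max\{s,0\}$. The letter $C$ denotes absolute constants, which may differ between occurrences.

## II. Problem Formulation

**The LQR problem:** Let $(A,B)$ be controllable with $n$ states. Let $Q,R\succ0$ be the cost matrices and $\Sigma_w\succ0$ the disturbance covariance. A stabilizing gain $K$ has average cost

$$J(K)=\operatorname{tr}\big((Q+K^\top RK)\Sigma_K\big),\qquad \Sigma_K=\Sigma_w+(A+BK)\Sigma_K(A+BK)^\top .$$

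We set $J(K)=\infty$ for other gains, so every sublevel set consists of stabilizing gains. We describe the protocol for a general objective $f$ on $\mathbb R^d$ with infimum $f^\star$ and a given starting point $x_0$.

**Communication Constraint:** In round $t=0,\dots,T-1$, the decision-maker sends a point $x_t$ and an amplitude $\sigma_t\ge0$ to the agent without error. It receives

$$g_t=\sigma_t\frac{\nabla f(x_t)}{G}+n_t. \tag{1}$$

For $\sigma_t>0$, the *decoded gradient* is $Gg_t/\sigma_t$. The assumptions on the noise are those of [1].

**Assumption 1.** The vectors $n_t$ are independent, with $\mathbb E n_t=0$ and $\mathbb E\|n_t\|^2=\sigma_N^2>0$.

**Assumption 2.** Almost surely, $\|n_t\|\le\Delta$.

A *scheme* chooses $(x_t,\sigma_t)$ and the output $x_T$ as measurable functions of the earlier received signals and an independent random seed. It has *energy* at most $\mathcal E$ if $\sum_t\sigma_t^2\le\mathcal E$ almost surely. In the notation of [1], $\mathcal E=T\bar\sigma_p^2$.

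**Problem considered:** Fix $v>0$ and let $\mathcal X=\{x:f(x)\le v\}$. A scheme is *safe* for a class of functions if, for every $f$ in the class, $x_0,\dots,x_T\in\mathcal X$ almost surely.

**Problem 1.** Find the infimum $\mathcal E^\star$ of the energy, over all horizons and all safe schemes that achieve $\mathbb E[f(x_T)-f^\star]\le v/16$ for every $f$ in the class.

## III. Optimization Problem

**Optimization setup:** Let $\mathcal F$ be the class of continuous functions $f:\mathbb R^d\to[0,\infty]$ that satisfy $f(x_0)\le v/2$ and the next two assumptions.

**Assumption 3 (Local conditions of [1]).** For every $x\in\mathcal X$, the function $f$ is differentiable within distance $D$ of $x$, and $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ whenever $\|y-x\|\le D$. Moreover,

$$2\mu\,(f(x)-f^\star)\le\|\nabla f(x)\|^2\le G^2 .$$

**Assumption 4 (Lower curvature).** The function $f+\frac\rho2\|\cdot\|^2$ is convex on every segment contained in $\mathcal X$, where $\rho\ge0$.

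Assumption 3 implies Assumption 4 with $\rho=L$, and convex functions satisfy it with $\rho=0$. We assume $G^2\ge\mu v$, which the PL inequality forces whenever $f$ takes the value $v$. Throughout,

$$q:=1+\rho/\mu .$$

### A. Lower Bound

Call round $t$ *revealing* if

$$\frac{\|n_t\|}{\Delta}+\frac{10\,\sigma_t}{\sigma_\star}\ge1 .$$

In any other round, the received signal is consistent with every gradient within $10\sqrt{\mu v}$ of the true one. Let $\mathcal F_{\rm glob}$ consist of the members of $\mathcal F$ for which smoothness, the PL inequality, and the curvature bound hold on all of $\mathbb R^d$.

**Theorem 1.** *Let $d\ge2$, $0\le\rho\le L$, $L\ge1000\mu$, and $G^2\ge65\mu v$. Let Assumptions 1 and 2 hold, and let each $n_t$ have a density that is positive on the open ball of radius $\Delta$. There is a convex $f_0\in\mathcal F_{\rm glob}$, with $f_0(x_0)=v/2$ and $f_0^\star=0$, that has the following property. If a scheme that is safe for $\mathcal F_{\rm glob}$ is run on $f_0$, then almost surely every iterate with $f_0(x_t)\le v/8$ is preceded by at least $q/1200$ revealing rounds.*

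The proof is in Appendix A. The scheme may know the noise law. The idea is that with few revealing rounds, another PL function has the same gradients in those rounds but climbs between them. Each revealing round removes only $O(\mu v/\rho)$ of the climb. A second coordinate keeps the gradient away from zero, which preserves the PL inequality.

To pass from revealing rounds to energy, we assume that for some $b\ge1$,

$$\Pr\big(\|n_t\|\ge(1-s)\Delta\big)\le b\,s^2\qquad\text{for all } s\ge0 \text{ and all } t. \tag{2}$$

For example, take i.i.d. isotropic noise for which this probability is $s^k$ on $[0,1]$, with real $k\ge2$. Then $b=1$ and $\sigma_N^2=2\Delta^2/((k+1)(k+2))$. This family covers every variance in $(0,\Delta^2/6]$.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal A$ be the event that some iterate has $f_0(x_t)\le v/8$.*

*(a) If (2) holds and the energy is at most $\mathcal E$, then for every horizon*

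$$\Pr(\mathcal A)\le 1.2\times10^5\,\frac{b\,\mathcal E}{q\,\sigma_\star^2}.$$

*(b) Almost surely on $\mathcal A\cap\{\max_t\|n_t\|\le\Delta/2\}$, at least $q/1200$ rounds have $\sigma_t\ge\sigma_\star/20$.*

*Proof.* Given the past, round $t$ is revealing with probability at most $100b\,\sigma_t^2/\sigma_\star^2$. Summing over $t$ and applying Markov's inequality gives (a). Part (b) follows from the definition of a revealing round. ∎

### B. A Matching Power Allocation

**Proposed Allocation:** The scheme has two parts. A descent method uses weak transmissions to trace a polygonal path of length at most

$$\Lambda:=20\sqrt{v/\mu}.$$

A monitor estimates $f$ along this path with a worst-case error bound, and stops the run before the path can leave $\mathcal X$. It relies on the following measurement, constructed in Appendix B.

**Lemma 1.** *Let $f\in\mathcal F$, $[x,y]\subset\mathcal X$, $\|y-x\|\le\ell$, $\rho\ell^2\le v$, and $0<\alpha\le1$. Transmissions at points of $[x,y]$ can determine $f(y)-f(x)$ to within $\alpha v$, for every noise sequence with $\|n_t\|\le\Delta$. Their energy, peak power, and number are at most, respectively,*

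$$\frac{CG^2\Delta^2\ell^2}{v^2\alpha^3},\qquad \frac{CG^2\Delta^2\ell^2}{v^2\alpha^2},\qquad \frac C\alpha\ln\Big(2+\frac{G\ell}{\alpha v}\Big).$$

Short chords are cheap to measure, but their errors accumulate. The monitor therefore replaces several short measurements by a longer one as soon as it can.

**Allocation 1 (Monitor).** Let $m=\lfloor20\sqrt{\rho/\mu}\rfloor+1$ and $\ell_j=2^{-j}\Lambda/m$. Let $j_*$ be the least $j\ge0$ with $G\ell_j\le v/16$. Set $\alpha_0=1/(128m)$, and $\alpha_j=2^{-j/4}/128$ for $j\ge1$. Write $\pi(s)$ for the point of the path at arc length $s$. Whenever the walk along the path reaches a positive multiple $s$ of $\ell_{j_*}$:

1. For each $j\le j_*$ such that $s$ is a multiple of $\ell_j$, measure $f(\pi(s))-f(\pi(s-\ell_j))$ by Lemma 1 with parameters $(\ell_j,\alpha_j)$.
2. Use the binary expansion of $s/\ell_0$ to split $[0,s]$ into measured intervals: at most $m$ of level $0$ and at most one of each other level. Let $\hat F(s)$ be the sum of their measurements.
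3. If $\hat F(s)>v/4$, stop and output $\pi(s)$.

**Algorithm 2 (Descent with parameter $\varepsilon'$).** Set

$$\nu=q\mu,\qquad \theta=\frac1{200q},\qquad \Gamma=\frac{G\Delta}{\sigma_N},\qquad \varepsilon_k=\frac v2\Big(1-\frac\theta5\Big)^k,$$

$$r_k=\theta\sqrt{2\varepsilon_k/\mu},\qquad a_k=(\varepsilon_k/\varepsilon')^{3/4},\qquad N_k=\Big\lceil\frac{a_k\Gamma^2}{(\nu r_k)^2}\Big\rceil .$$

Start from $\bar x_0=x_0$. For $k=0,1,\dots$, as long as $\varepsilon_k>\varepsilon'$, run the following block. Put $y_0=z_1=\bar x_k$, and for $i=1,\dots,N_k$:

1. Walk in a straight line from $y_{i-1}$ to $y_i=(N_ky_{i-1}+z_i)/(N_k+1)$, running the monitor.
2. Obtain a decoded gradient $\hat g_i$ at $y_i$ with amplitude $\sigma_N^2/\Delta$.
3. Let $z_{i+1}$ be the projection of $z_i-\hat g_i/(\nu N_k)$ onto the ball of radius $r_k$ about $\bar x_k$.

End the block with $\bar x_{k+1}=y_{N_k}$. Unless the monitor stops the run, output the last point reached. Unused rounds are spent at the output point with zero power.

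**Theorem 2.** *Let $d\ge1$, $f\in\mathcal F$, and $0<\varepsilon\le v$, and let Assumptions 1 and 2 hold. Run Algorithm 2 with $\varepsilon'=\varepsilon/C_0$, where $C_0$ is a sufficiently large absolute constant. For every noise sequence with $\|n_t\|\le\Delta$, all queried points and the output lie in $\mathcal X$, and*

$$\sum_t\sigma_t^2\le Cq\Big(\sigma_\star^2+\frac{G^2\sigma_N^2}{\mu\varepsilon}\Big),\qquad \max_t\sigma_t^2\le C\sigma_\star^2 .$$

*The output satisfies $\mathbb E[f(x_T)-f^\star]\le\varepsilon$. The required horizon is bounded by a polynomial in $q$, $G^2/(\mu\varepsilon)$, and $\Delta/\sigma_N$.*

The proof is in Appendix C. The scheme uses neither $L$ nor $D$. Combining the two theorems solves Problem 1.

**Corollary 2.** *Under the hypotheses of Theorem 1 and (2), for both $\mathcal F$ and $\mathcal F_{\rm glob}$,*

$$\frac1{Cb}\Big(1+\frac\rho\mu\Big)\frac{G^2\Delta^2}{\mu v}\ \le\ \mathcal E^\star\ \le\ C\Big(1+\frac\rho\mu\Big)\frac{G^2\Delta^2}{\mu v}.$$

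*Proof.* An expected error of at most $v/16$ on $f_0$ forces $\Pr(\mathcal A)\ge1/2$, so Corollary 1(a) gives the lower bound. For the upper bound, apply Theorem 2 with $\varepsilon=v/16$ and use $\sigma_N\le\Delta$. ∎

**Discussion:** The local guarantee of [1, Sec. III-B] contains the term $(1-\mu\eta)^T(f(x_0)-f^\star)$ with $\eta<1/(4L)$. Reducing this term by a factor of four takes $T>3L/\mu$, and hence energy above $6(L/\mu)\sigma_\star^2$. For $\rho=L$, Corollary 2 shows that adaptive powers, momentum, averaging, and nonlinear decoding cannot improve this order. For $\rho=O(\mu)$, energy $O(\sigma_\star^2)$ suffices, although the horizon may be longer than in [1].

In dimensions two and three, the factor $L/\mu$ is due to safety. Run the method of [7, Thm. 5.3] on $\mathcal F_{\rm glob}$ at constant power $\mu\sigma_\star^2/L$, so that the gradient variance is at most $Lv$. With probability $3/4$, it reaches error $v/8$ in $\tilde O(L/\mu)$ rounds, where $\tilde O$ hides logarithms of $L/\mu$. Its energy is thus $\tilde O(\sigma_\star^2)$, but its queries may leave $\mathcal X$.

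The energy bound is specific to the encoder (1). The proof also shows that a safe method needs $q/1200$ rounds even when it receives *exact* gradients at its iterates, without function values. For $\rho=L$ this is $\Omega(L/\mu)$ rounds in the plane, whereas $\tilde O((L/\mu)^{2/3})$ suffice without safety [7].

## IV. Application to the LQR Problem

Suppose that $Q,R\succeq\beta_0I$, $\Sigma_w\succeq\sigma_w^2I$, $\|B\|_2\le\psi$, and $J(K_0)\le v/2$. Let $\mathcal K=\{K:J(K)\le v\}$ and $\zeta^2=v/(\beta_0\sigma_w^2)$. Let $G$ be a known bound on $\|\nabla J\|$ over $\mathcal K$.

**Lemma 2.** *The cost $J$ satisfies Assumptions 3 and 4 for some $L,D>0$, with*

$$\mu=2v/\zeta^4,\qquad \rho=8\psi^2\zeta^6v .$$

The value of $\mu$ is the one used in [1]. Appendix D proves the lemma. Since $J$ takes the value $v$, we have $G^2\ge\mu v$, and Theorem 2 gives the following result.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le v$. Run the scheme of Theorem 2 with the parameters of Lemma 2. Almost surely, every gain it uses lies in $\mathcal K$ and is therefore stabilizing. The output satisfies $\mathbb E[J(K_T)-J^\star]\le\varepsilon$, and the energy is at most*

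$$C\,(1+\psi^2\zeta^{10})\Big(\sigma_\star^2+\frac{G^2\sigma_N^2}{\mu\varepsilon}\Big).$$

With the constants of [1, Lemma 1], which assume $Q,R\preceq I$ and $\psi\ge1$, the corresponding leading factor is $L/\mu=56\sqrt n\,\psi^2\zeta^{12}/\beta_0$. Theorem 3 reduces it by a factor of order $\sqrt n\,\zeta^2/\beta_0$.

## V. Conclusion

We studied the energy needed to keep all iterates in a sublevel set almost surely when scaled gradients are received in bounded noise. Under the conditions of Corollary 2, it equals that of $\Theta(1+\rho/\mu)$ transmissions at power $\sigma_\star^2$. The requirement of [1] thus has the right order for general PL functions and can be lowered when the negative curvature is small. A matching lower bound for LQR costs, and the cost of safety with a prescribed positive failure probability, are not settled here.

## References

[1] A. Verma, A. Mitra, L. Ye, and V. Gupta, "Power-constrained policy gradient methods for LQR," arXiv:2507.15806, 2025.

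[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

[3] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?," arXiv:2109.05222, 2021.

[4] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508, 2020.

[5] L. Ye, A. Mitra, and V. Gupta, "Model-free learning for the linear quadratic regulator over rate-limited channels," arXiv:2401.01258, 2024.

[6] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," COLT, 2023.

[7] W. Ou and X. Wang, "Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives," arXiv:2609.03990, 2026.

[8] I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," J. Mach. Learn. Res., 2024.

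[9] L. Plaskota, *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.

[10] Y. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," J. Optim. Theory Appl., 2015.

[11] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," ICML, 2019.

[12] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim., 2019.

[13] B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Başar, "Towards a theoretical foundation of policy optimization for learning control policies," arXiv:2210.04810, 2022.

[14] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," IEEE Trans. Autom. Control, 1971.

[15] D. L. Burkholder, "Distribution function inequalities for martingales," Ann. Probab., 1973.

## Appendix A: Proof of Theorem 1

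**The functions.** Translate so that $x_0=0$, and write $x^{(i)}$ for the $i$th coordinate of $x$. Let $\gamma=\sqrt{5\mu v/2}$, so that $6\gamma<10\sqrt{\mu v}$. Define

$$\Psi(s)=\begin{cases}\frac2v\,(s+v/8)_+^2,& s\le v/8,\\ s,& s\ge v/8,\end{cases}\qquad\qquad \Theta(s)=\frac{(s-v)_+^2}{2v}.$$

Both functions are convex, nondecreasing, and continuously differentiable. We have $\Psi'\le1$, and almost everywhere $\Psi''\le4/v$ and $\Theta''\le1/v$. Set

$$\phi_0(x)=v/2-\gamma(x^{(1)}+x^{(2)}),\qquad f_0=\Psi(\phi_0)+\Theta(\phi_0).$$

For a finite union $S$ of compact intervals with rational endpoints, define $h$ by $h(0)=0$ and

$$h'(s)=\min\Big\{6\gamma,\ \frac L2\,s_+,\ \frac\rho2\operatorname{dist}(s,S)\Big\}.$$

The last entry is omitted if $S$ is empty. Then $0\le h(s)\le6\gamma s_+$, and $-\rho/2\le h''\le L/2$ almost everywhere. Call $S$ *admissible* if $\int_0^\infty(6\gamma-h')<v/4$. For admissible $S$ and $i\in\{1,2\}$, set

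$$\phi=\phi_0+h(x^{(i)}),\qquad \phi_1=\phi_0+6\gamma x^{(i)}-v/4,\qquad f_{i,S}=\Psi(\phi)+\Theta(\phi_0)+\Theta(\phi_1).$$

This family of functions is countable. The bounds on $h$ and admissibility give

$$\phi_0\le\phi,\qquad \phi_1<\phi,\qquad \phi\le\max\{\phi_0,\ \phi_1+v/4\}. \tag{3}$$

**Membership in $\mathcal F_{\rm glob}$.** Let $f=f_{i,S}$, and let $j$ be the other index in $\{1,2\}$. We have $f(0)=v/2$. Increasing $x^{(j)}$ shows that $f^\star=0$.

The squared gradient norms of $\phi$, $\phi_0$, and $\phi_1$ are at most $26\gamma^2$, $2\gamma^2$, and $26\gamma^2$. Along any line traversed at unit speed, the second derivative of $f$ therefore lies almost everywhere between $-\rho/2$ and

$$(4\cdot26+2+26)\gamma^2/v+L/2=330\mu+L/2\le L .$$

This proves smoothness and the curvature bound.

If $f(x)\le v$, then $\phi\le v$. By (3), both $\Theta$ terms and their gradients vanish at $x$. Hence $\|\nabla f(x)\|^2\le26\gamma^2=65\mu v\le G^2$.

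For the PL inequality, suppose first that $\phi\le v/8$. Then

$$(\partial_jf)^2=\gamma^2\Psi'(\phi)^2=8\gamma^2f/v\ge2\mu f.$$

Otherwise, put $w=\max\{\phi_0-v,\ \phi_1-v,\ 0\}$. The three terms of $\partial_jf$ have the same sign, so $|\partial_jf|\ge\gamma(1+w/v)$. By (3),

$$f\le\frac{5v}4+w+\frac{w^2}v\le\frac{5v}4\Big(1+\frac wv\Big)^2\le\frac{(\partial_jf)^2}{2\mu}.$$

The same estimates, with $h$ and $\phi_1$ deleted, show that the convex function $f_0$ belongs to $\mathcal F_{\rm glob}$.

**A consequence of safety.** For $f$ in the countable family and $t\le T$, let $\mathcal N_{f,t}$ be the set of seeds and signals $(g_0,\dots,g_{t-1})$ such that

$$f(x_t)>v\qquad\text{and}\qquad \|g_s-\sigma_s\nabla f(x_s)/G\|<\Delta\ \text{ for all } s<t .$$

Let $p_s$ be the density of $n_s$. Given the seed, the signals of a run on $f$ have density $\prod_{s<t}p_s(g_s-\sigma_s\nabla f(x_s)/G)$, which is positive on $\mathcal N_{f,t}$. Safety therefore makes $\mathcal N_{f,t}$ null for the product of the seed law and Lebesgue measure. The signals of a run on $f_0$ also have a density. Consequently, a run on $f_0$ almost surely avoids all the sets $\mathcal N_{f,t}$.

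**Counting revealing rounds.** Consider a run on $f_0$ with $\|n_t\|<\Delta$ for all $t$, which holds almost surely. Let $\tau$ be the first time at which $f_0(x_\tau)\le v/8$. Suppose that only $N<q/1200$ revealing rounds precede it. We show that the run lies in some $\mathcal N_{f,t}$.

Choose $i\in\{1,2\}$ so that $x_\tau^{(i)}$ is the larger of the two coordinates. Since $\phi_0(x_\tau)\le v/8$, we have $\gamma x_\tau^{(i)}\ge3v/16$. Cover the values $x_t^{(i)}$ of the $N$ revealing rounds by a union $S$ of $N$ rational intervals, of total length $|S|$. Then

$$\int_0^\infty(6\gamma-h')\le\frac{36\gamma^2}L+6\gamma|S|+\frac{72\gamma^2N}\rho ,$$

where the last two terms are absent if $N=0$. The first term is at most $0.09v$. If $N\ge1$, then $\rho/\mu=q-1>1199N$, so the last term is below $0.151v$. We may thus take $|S|$ small enough for $S$ to be admissible.

Let $f=f_{i,S}$. By (3),

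$$\phi(x_\tau)>\phi_1(x_\tau)\ge v/4+4\gamma x_\tau^{(i)}\ge v,$$

so $f(x_\tau)>v$. Let $t\le\tau$ be the first time at which $f(x_t)>v$. For $s<t$ we have $v/8<\phi_0(x_s)\le\phi(x_s)\le v$, and therefore

$$\|\nabla f(x_s)-\nabla f_0(x_s)\|=h'(x_s^{(i)}).$$

In a revealing round this is zero, so $g_s-\sigma_s\nabla f(x_s)/G=n_s$. In any other round,

$$\|g_s-\sigma_s\nabla f(x_s)/G\|\le\|n_s\|+\frac{6\gamma\sigma_s}G\le\Delta\Big(\frac{\|n_s\|}\Delta+\frac{10\sigma_s}{\sigma_\star}\Big)<\Delta .$$

The run thus lies in $\mathcal N_{f,t}$, which proves the theorem.

For exact gradients, treat every round as revealing. With the same seed, the runs on $f_0$ and on $f$ then produce the same iterates through the unsafe point $x_t$. Safety and countability again make the set of such seeds null. ∎

## Appendix B: Analysis of the Monitor

**Proof of Lemma 1.** Let $\varphi(p)=f(x+p(y-x))$ for $p\in[0,1]$. Then $0\le\varphi\le v$ and $|\varphi'|\le G\ell$. The derivative $\varphi'$ is Lipschitz, and $\varphi''\ge-\rho\ell^2\ge-v$ almost everywhere. Using $|\varphi''|\le\varphi''+2v$ and integrating by parts,

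$$\int_0^1p(1-p)|\varphi''(p)|\,dp\le\varphi(0)+\varphi(1)-2\int_0^1\varphi+\frac v3\le3v. \tag{4}$$

Let $\eta=\alpha/12$, $P(s)=1/(1+e^{-s})$, and $I=\lceil\eta^{-1}\ln(2+G\ell/(\eta v))\rceil$. Use the nodes $p_i=P(i\eta)$ and weights $w_i=p_{i+1}-p_i$ for $-I\le i<I$. Since $P'=P(1-P)$ and $|(\ln P')'|\le1$,

$$w_i\le e\eta\,P'(s)\qquad\text{for all } s\in[i\eta,(i+1)\eta]. \tag{5}$$

By (4) and (5), the sum $\sum_iw_i\varphi'(p_i)$ differs from $\varphi(p_I)-\varphi(p_{-I})$ by at most

$$\sum_iw_i\int_{p_i}^{p_{i+1}}|\varphi''|\le3e\eta v .$$

Each of the two omitted end intervals contributes at most $G\ell e^{-I\eta}\le\eta v$.

Estimate $\varphi'(p_i)$ from one decoded gradient at $x+p_i(y-x)$, with amplitude $\lambda\sqrt{w_i}$, where $\lambda=7G\Delta\ell/(\eta^{3/2}v)$. By (5) and $P'(s)\le e^{-|s|}$,

$$\sum_i\sqrt{w_i}\le\sqrt{e/\eta}\int_{\mathbb R}\sqrt{P'}\le4\sqrt{e/\eta}\le7/\sqrt\eta .$$

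The noise therefore changes the sum by at most $G\Delta\ell\sum_i\sqrt{w_i}/\lambda\le\eta v$. The total error is at most $(3e+3)\eta v\le\alpha v$. There are $2I$ transmissions, with energy at most $\lambda^2$ and peak power at most $\lambda^2\eta$. ∎

**Lemma 3.** *Let $f\in\mathcal F$.*

*(a) If $f(x)+G\delta<v$, then the ball of radius $\delta$ about $x$ lies in $\mathcal X$, and $f$ is $G$-Lipschitz on it.*

*(b) Suppose a curve in $\{f\le7v/8\}$ joins $x$ to $y$ and stays within distance $\ell$ of $x$, where $\rho\ell^2<v$. Then $[x,y]\subset\mathcal X$.*

*(c) If $f(x)<v$ and $r>0$, then a curve of length at most $r$ in $\{f\le f(x)\}$ joins $x$ to a point $u$ with*

$$\sqrt{f(u)-f^\star}\le\big(\sqrt{f(x)-f^\star}-r\sqrt{\mu/2}\big)_+ .$$

*Proof.* (a) Along any ray from $x$, the function grows at rate at most $G$ until it first reaches $v$.

(b) Let $c:[0,1]\to\mathbb R^d$ be the curve. The set of $s$ with $[x,c(s)]\subset\mathcal X$ is closed and contains $0$. On any such segment, Assumption 4 gives $f\le7v/8+\rho\ell^2/8<v$. By continuity the set is also open, so it equals $[0,1]$.

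(c) Follow the flow of $-\nabla f/\|\nabla f\|$ from $x$ for length $r$, stopping early if $f$ reaches $f^\star$. By the PL inequality, the field is well defined until then, and $\sqrt{f-f^\star}$ decreases at rate at least $\sqrt{\mu/2}$. ∎

**Lemma 4.** *Run Allocation 1 along any adaptively chosen polygonal path from $x_0$ of length at most $\Lambda$. For every noise sequence with $\|n_t\|\le\Delta$, the following hold.*

*(a) We have $f\le7v/8$ on the part of the path that is walked, and all of the monitor's queries lie in $\mathcal X$.*

*(b) If the monitor stops at $s$, then $f(\pi(s))>f(x_0)+3v/16$.*

*(c) The monitor's energy is at most $Cq\sigma_\star^2$ and its peak power is at most $C\sigma_\star^2$. Its number of rounds is polynomial in $q$ and $G^2/(\mu v)$.*

*Proof.* We prove (a) by induction over the checkpoints $s$, together with

$$\big|\hat F(s)-\big(f(\pi(s))-f(x_0)\big)\big|\le v\Big(m\alpha_0+\sum_{j\ge1}\alpha_j\Big)<\frac v{16}. \tag{6}$$

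Both hold at $s=0$ with $\hat F(0)=0$. If the walk continues from $s$, then (6) gives $f(\pi(s))\le v/2+v/4+v/16$. Lemma 3(a) then gives $f\le7v/8$ up to the next checkpoint. The choice of $m$ ensures $\rho\ell_0^2<v$, so by Lemma 3(b) every chord measured there lies in $\mathcal X$. Lemma 1 now gives (6) at that checkpoint. This proves (a), and (b) follows from (6).

For (c), note that $G^2\Delta^2\Lambda^2/v^2=400\sigma_\star^2$ and that level $j$ has at most $m2^j$ chords. By Lemma 1, level $j$ uses energy at most

$$\frac{C\sigma_\star^2}{m2^j\alpha_j^3}.$$

This is at most $Cm^2\sigma_\star^2$ for $j=0$, and at most $C2^{-j/4}\sigma_\star^2$ for $j\ge1$. Since $m^2\le401q$, the sum is at most $Cq\sigma_\star^2$. The bound on the peak power follows from $\ell_j/\alpha_j\le128\Lambda$. The bound on the number of rounds follows from Lemma 1 and $2^{j_*}\le CG/\sqrt{\mu v}$. ∎

## Appendix C: Proof of Theorem 2

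The parameters satisfy

$$\nu r_k^2=\frac{\theta\varepsilon_k}{100}\le\frac v{40000},\qquad (\nu r_k)^2=\frac{\mu\varepsilon_k}{20000}\le G^2\le\Gamma^2 .$$

In every block that is run, $a_k\ge1$. All sums over $k$ below range over indices with $\varepsilon_k>\varepsilon'$.

**Safety and energy.** In block $k$, all $y_i$ and $z_i$ lie in the ball of radius $r_k$ about $\bar x_k$, and

$$y_i-y_{i-1}=(z_i-y_i)/N_k. \tag{7}$$

The path therefore has length at most $2\sum_kr_k\le2\theta\sqrt{v/\mu}\cdot10/\theta=\Lambda$. Lemma 4 gives safety and bounds the resources of the monitor.

Each descent round has power $\sigma_N^4/\Delta^2\le\Delta^2\le\sigma_\star^2$. Together these rounds use energy

$$\sum_kN_k\frac{\sigma_N^4}{\Delta^2}\le\frac{CG^2\sigma_N^2}{\mu\varepsilon'}\sum_k\Big(\frac{\varepsilon'}{\varepsilon_k}\Big)^{1/4}\le\frac{CqG^2\sigma_N^2}{\mu\varepsilon'} .$$

This also bounds their number. It remains to bound the expected error.

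**One block.** Fix a block and drop its index. Let $u$ be the point given by Lemma 3(c) for $\bar x$ and $r$. Consider a step $i$ that is carried out.

By Lemma 4(a), $[y_{i-1},y_i]\subset\mathcal X$. Join $y_i$ to $u$ by going back along the path to $\bar x$ and then along the curve of Lemma 3(c). This curve lies in $\{f\le7v/8\}$ and within $2r$ of $y_i$, and $4\rho r^2<v$. Hence $[y_i,u]\subset\mathcal X$ by Lemma 3(b). Assumption 4 on these two segments, together with (7), gives

$$f(y_i)-f(y_{i-1})\le\frac1N\langle\nabla f(y_i),z_i-y_i\rangle+\frac{2\rho r^2}{N^2},$$

$$\langle\nabla f(y_i),u-y_i\rangle\le f(u)-f(y_i)+2\rho r^2 .$$

The projection step gives

$$\frac\nu2\|z_{i+1}-u\|^2\le\frac\nu2\|z_i-u\|^2-\frac1N\langle\hat g_i,z_i-u\rangle+Y_i,\qquad Y_i:=\frac{\|\hat g_i\|^2}{2\nu N^2}.$$

Let $\xi_i=\hat g_i-\nabla f(y_i)$, and let $\mathbb E_i$ denote expectation given everything before this transmission. Then $\mathbb E_i\xi_i=0$, $\mathbb E_i\|\xi_i\|^2=\Gamma^2$, and $\|\xi_i\|\le\Gamma^2/G$. The choice of $N$ implies

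$$\frac{\max\{G,\|\xi_i\|\}}N\le\frac{\nu r}a,\qquad 0\le Y_i\le\frac{2\nu r^2}{a^2},\qquad \mathbb E_iY_i\le\frac{\nu r^2}N. \tag{8}$$

Define

$$V_i=f(y_i)-f(u)+\frac\nu2\|z_{i+1}-u\|^2,\qquad \omega_i=-\frac1N\langle\xi_i,z_i-u\rangle+Y_i-\mathbb E_iY_i .$$

Add the three inequalities above, with the second divided by $N$. Using $f(y_i)-f(u)\ge V_i-2\nu r^2$, $\rho\le\nu$, and (8), we obtain

$$(1+1/N)V_i\le V_{i-1}+7\nu r^2/N+\omega_i. \tag{9}$$

Set $\omega_i=0$ for steps that are not carried out, and let

$$M=\max_{j\le N}\Big|\sum_{i\le j}\omega_i\Big|,\qquad W=2(M-\nu r^2)_+ .$$

When (9) is unrolled, the weights on the $\omega_i$ are increasing and at most one. Summation by parts gives

$$V_j\le(1+1/N)^{-j}V_0+7\nu r^2+2M.$$

We also have $0\le V_0\le f(\bar x)-f(u)+\nu r^2/2$ and $(1+1/N)^{-N}\le1/2$. Hence, for $j=0$ and for every step $j$ that is carried out,

$$f(y_j)\le f(\bar x)+10\nu r^2+W. \tag{10}$$

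If the block is completed, then

$$f(y_N)\le\tfrac12\big(f(\bar x)+f(u)\big)+10\nu r^2+W. \tag{11}$$

**The fluctuations.** We use Burkholder's inequality [15] in the following form. If martingale differences are bounded by $w$ and their conditional variances sum to at most $s^2$, then the maximum absolute partial sum has fourth moment at most $C(s^4+w^4)$.

The $\omega_i$ are martingale differences. By (8), $|\omega_i|\le4\nu r^2/a$ and

$$\mathbb E_i\omega_i^2\le\frac{8r^2\Gamma^2}{N^2}+2\,\mathbb E_iY_i^2\le\frac{12(\nu r^2)^2}{aN}.$$

Thus $\mathbb EM^4\le C(\nu r^2)^4/a^2$, and $\mathbb EW\le2\,\mathbb EM^4/(\nu r^2)^3\le C\nu r^2/a^2$. Restoring the block index and setting $Z=\sum_kW_k$, we get

$$\mathbb EZ\le C\theta\varepsilon'\sum_k(\varepsilon'/\varepsilon_k)^{1/2}\le C\varepsilon'. \tag{12}$$

**Combining the blocks.** Let $e_k=f(\bar x_k)-f^\star$. By (11) and Lemma 3(c), each completed block satisfies $e_{k+1}\le\Phi_k(e_k)+W_k$, where

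$$\Phi_k(s)=\frac12\Big(s+\big(\sqrt s-\theta\sqrt{\varepsilon_k}\big)_+^2\Big)+\frac{\theta\varepsilon_k}{10}.$$

The map $\Phi_k$ is nondecreasing and $1$-Lipschitz. For $s\ge\varepsilon_k/9$,

$$\Phi_k(s)\le s-\theta\varepsilon_k\Big(\frac13-\frac\theta2-\frac1{10}\Big)\le s-\frac{\theta\varepsilon_k}5 .$$

In particular, $\Phi_k(\varepsilon_k)\le\varepsilon_{k+1}$ and $\Phi_k(e_0+v/18)\le e_0+v/18$. Since $e_0\le\varepsilon_0$, induction gives

$$e_k\le\min\{\varepsilon_k,\ e_0+v/18\}+\sum_{l<k}W_l. \tag{13}$$

If the monitor never stops the run, the final error is at most $\varepsilon'+Z$ by (13).

Suppose instead that it stops the run during the walk from $y_{i-1}$ to $y_i$. By (7) and (8), $G\|y_i-y_{i-1}\|\le2\nu r^2\le v/16$. Lemma 4(b) then gives $f(y_{i-1})>f(x_0)+v/8$. On the other hand, (10) and (13) give

$$f(y_{i-1})\le f(x_0)+v/18+v/4000+Z .$$

Hence $Z>v/16$, and the final error is at most $v\le16Z$.

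In both cases $f(x_T)-f^\star\le\varepsilon'+16Z$. By (12), its expectation is at most $C\varepsilon'$, which is at most $\varepsilon$ when $C_0$ is large enough. ∎

## Appendix D: Proof of Lemma 2

The cost $J$ is real analytic on the open set of stabilizing gains and has compact sublevel sets [13]. This gives continuity and local smoothness for some $L$ and $D$.

Fix $K\in\mathcal K$. Write $A_K=A+BK$ and $\Sigma=\Sigma_K$, and let $P$ solve $P=Q+K^\top RK+A_K^\top PA_K$. Put $H=R+B^\top PB$ and $E=RK+B^\top PA_K$. The cost-difference identity of [2] states that, for stabilizing $K+X$,

$$J(K+X)-J(K)=\operatorname{tr}\big(\Sigma_{K+X}(2X^\top E+X^\top HX)\big). \tag{14}$$

In particular, $\nabla J(K)=2E\Sigma$. Since $\beta_0\operatorname{tr}\Sigma\le v$, every gain in $\mathcal K$ satisfies

$$\sigma_w^2I\preceq\Sigma_w\preceq\Sigma\preceq\zeta^2\sigma_w^2I .$$

**The PL constant.** Take $K+X$ to be the optimal gain in (14) and complete the square. This gives

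$$J(K)-J^\star\le\zeta^2\sigma_w^2\operatorname{tr}(E^\top H^{-1}E)\le\frac{\zeta^2}{4\beta_0\sigma_w^2}\|\nabla J(K)\|^2=\frac{\zeta^4}{4v}\|\nabla J(K)\|^2 ,$$

which is the PL inequality with $\mu=2v/\zeta^4$.

**The curvature.** The policy iteration update $K-H^{-1}E$ is stabilizing [14]. Applying (14) to it gives

$$\operatorname{tr}(\Sigma_wE^\top H^{-1}E)\le J(K)-J^\star\le v. \tag{15}$$

Let $\|X\|=1$, and let primes denote derivatives in the direction $X$. Then

$$\Sigma'=\sum_{j\ge0}A_K^j\,Y\,(A_K^\top)^j,\qquad Y=BX\Sigma A_K^\top+A_K\Sigma X^\top B^\top .$$

Since $A_K\Sigma A_K^\top\preceq\Sigma$, we have $\|A_K\Sigma\|_2\le\|\Sigma\|_2$. Therefore $\pm Y\preceq2\psi\zeta^2\Sigma_w$, and summing the series gives $\pm\Sigma'\preceq2\psi\zeta^2\Sigma$. It follows that

$$\Sigma'\Sigma^{-1}\Sigma'\preceq4\psi^2\zeta^4\Sigma\preceq4\psi^2\zeta^6\Sigma_w .$$

Expanding (14) to second order, completing the square, and using (15), we obtain

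$$\tfrac12J''=\operatorname{tr}(\Sigma X^\top HX)+2\operatorname{tr}(\Sigma'X^\top E)\ge-\operatorname{tr}\big(E^\top H^{-1}E\,\Sigma'\Sigma^{-1}\Sigma'\big)\ge-4\psi^2\zeta^6v .$$

Thus Assumption 4 holds with $\rho=8\psi^2\zeta^6v$. ∎
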